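# Randomized High-Precision Diagonalization of Bounded-Genus Mesh Graphs in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that diagonalizes any $N\times N$ complex matrix $A$ supported on an embedded graph of bounded genus, with backward error $\varepsilon\|A\|$, in $N^{1.686}\,\mathrm{polylog}(N/\varepsilon)$ bit operations. The eigenvector matrix is returned in factored form and can be applied in time $N^{3/2}\,\mathrm{polylog}(N/\varepsilon)$. For undirected meshes this yields all eigenvalues to high precision. It also yields subquadratic field integration for bounded Lipschitz functions of the adjacency matrix, with polylogarithmic dependence on the Lipschitz constant.

More generally, the cost is $Nk^{\omega-1}\,\mathrm{polylog}(N/\varepsilon)$ for a matrix given with a balanced hierarchy of off-diagonal parts of rank $k$, where $\omega$ is any constant above the matrix multiplication exponent. This gives near-linear time, again with a backward error guarantee, for tridiagonal and Toeplitz matrices that need not be Hermitian. The main new tool is a pseudospectral shattering theorem whose random perturbation preserves the hierarchy.

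## 1 Introduction & Related Work

Let $W\in\mathbb C^{N\times N}$ be the weighted adjacency matrix of a graph, and let $x\in\mathbb C^N$ be a field on its vertices. The entry $(W^j)_{vw}$ is the total weight of the walks of length $j$ from $v$ to $w$. A *walk kernel* gives each length a coefficient, and integrating the field means computing

$$\phi(W)x=\sum_{j\ge0}c_jW^jx. \tag{1}$$

Heat diffusion, wave propagation, long random walks and learned spectral filters are all of this kind.

One method handles every $\phi$: write $W=V\Lambda V^{-1}$ (***pre-processing***), then evaluate $V\phi(\Lambda)V^{-1}x$ (***inference***). With dense linear algebra, the first stage costs about as much as matrix multiplication and the second costs $N^2$.

Choromanski et al. (2023) took walk kernels as the starting point of their search for subquadratic integrators on meshes and point clouds. They gave two algorithms. SeparatorFactorization uses balanced separators and keeps only the length of the shortest walk; this direction continues in Choromanski et al. (2024; 2026). RFDiffusion treats the exponential kernel by replacing $W$ with a random low-rank surrogate. They also classify shapes by the eigenvalues of that surrogate, with a cubic-time eigendecomposition as the baseline.

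This leaves the following question: *Can the mesh itself be diagonalized, to high precision, in subquadratic time?*

We show that it can. Throughout, $\omega\le3$ is any fixed constant larger than the matrix multiplication exponent, and $\tilde O$ hides powers of $\log(N/\varepsilon)$. Numerical exponents use $\omega=2.372$ (Alman et al., 2025). Our contributions are the following.

1. We diagonalize any complex matrix given with a *$k$-hierarchy* (Definition 2.1), with backward error $\varepsilon$, in $\tilde O(Nk^{\omega-1})$ bit operations. The algorithm is randomized, and its factored eigenvector matrix is applied in time $\tilde O(Nk)$ (Theorem 2.2). For Hermitian input the eigenvector matrix is unitary and every eigenvalue is accurate (Theorem 2.3).
2. We obtain time $\tilde O(N^{1.686})$ for embedded bounded-genus graphs and $\tilde O(N^{1.915})$ for bounded-degree neighbor graphs of point clouds in $\mathbb R^3$. For tridiagonal and Toeplitz matrices the time is $\tilde O(N)$ (Corollary 2.4).
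3. We show that a single pre-processing serves all bounded Lipschitz kernels of a Hermitian matrix, and all polynomial kernels of a power-bounded one. The cost is polylogarithmic in the Lipschitz constant or the degree, apart from evaluating the kernel at $N$ points (Corollary 2.5).
4. We prove that random perturbations of rank $O(k)$ on the blocks of the hierarchy give quasi-polynomially conditioned eigenvectors and separated eigenvalues (Theorem 2.7).

**Hermitian eigensolvers.** The closest earlier algorithms descend from the divide-and-conquer method of Cuppen (1981). Gu & Eisenstat (1995) combined it with the Fast Multipole Method (FMM) of Greengard & Rokhlin (1987). Vogel et al. (2016) and Ou & Xia (2022) extended it to symmetric hierarchical matrices of rank $k$, using $\tilde O(Nk^2)$ operations. A mesh has $k\approx\sqrt N$, so this bound is quadratic. We keep their recursion and their Cauchy-like representation of eigenvectors. We replace their sequence of rank-one updates by a single block update that needs no symmetry.

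**Non-Hermitian eigensolvers.** Following a proposal of Davies (2007), Banks et al. (2021) showed that a small dense Gaussian perturbation makes the eigenvectors of any matrix well conditioned. Banks et al. (2023) added eigenvalue separation, called the effect *pseudospectral shattering*, and obtained an $\tilde O(N^\omega)$ algorithm. Shah et al. (2024) proved shattering for sparse perturbations at random positions. Both kinds of perturbation destroy small separators.

The rank-structured solver of Ye et al. (2017) uses about $N^2$ operations for small rank. Methods based on the characteristic polynomial can use fewer arithmetic operations on banded matrices, but its coefficients can have order $N$ bits each. We know of no earlier subquadratic bit complexity bound for high-precision diagonalization of planar matrices, even symmetric ones, or of general tridiagonal or Toeplitz matrices.

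**Matrix functions.** If $\phi$ has a good polynomial approximation of low degree, Krylov methods are faster than ours (Musco et al., 2018). Our gain is for the full spectrum and for kernels such as $e^{\mathrm itW}$ with large $t$.

## 2 SeparatorDiagonalization

**Conventions.** The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $0<\varepsilon<1/2$. Running times count bit operations. Input numbers can be read to any polylogarithmic number of bits, and input vectors are scaled to norm about one. A *Gaussian matrix* has independent complex entries with density $\pi^{-1}e^{-|z|^2}$.

### 2.1 Hierarchies and Bounded Genus Graphs

**Definition 2.1 ($k$-hierarchy).** Let $1\le k\le N$. A $k$-hierarchy for $A\in\mathbb C^{N\times N}$ is a binary tree of depth $h=O(\log N)$ that recursively partitions $\{1,\dots,N\}$ into singletons, together with the following data. Let $A_t$ be the principal submatrix belonging to node $t$, and let $n_t$ be its order. If $t$ has children $t',t''$, we are given $E_t,F_t\in\mathbb C^{n_t\times k}$, with entries of modulus $N^{O(1)}$, such that

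$$A_t=(A_{t'}\oplus A_{t''})+E_tF_t^*.$$

Separators produce hierarchies. Distribute the vertices of a balanced separator $S$ between its two sides so that the sides remain balanced. Every edge between the sides then has an endpoint in $S$. The off-diagonal part is therefore supported on $|S|$ rows and $|S|$ columns, and it has an explicit factorization with $2|S|$ columns.

**Theorem 2.2.** *Let $A\in\mathbb C^{N\times N}$, with $\|A\|\le1$, be given with a $k$-hierarchy. There is a randomized algorithm that runs in time $\tilde O(Nk^{\omega-1})$ and succeeds with probability $1-O(1/N)$. It outputs a diagonal matrix $\Lambda$, a number $\kappa=(N/\varepsilon)^{O(\log N)}$, and a data structure of size $\tilde O(Nk)$ representing an invertible matrix $V$ such that*

$$\|A-V\Lambda V^{-1}\|\le\varepsilon,\qquad \|V\|,\ \|V^{-1}\|\le\kappa.$$

*For every $x$, the data structure computes $Vx$, $V^{-1}x$ and $V^*x$ with error at most $\varepsilon\|x\|/\kappa$, in time $\tilde O(Nk)$.*

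As with any backward error guarantee, $\Lambda$ is the spectrum of a nearby matrix. If $A$ is highly non-normal, it can be far from the spectrum of $A$. For Hermitian matrices this does not happen.

**Theorem 2.3.** *If $A$ is also Hermitian, then within the same bounds one obtains a real diagonal $\Lambda$ and a representation of a unitary $U$ with $\|A-U\Lambda U^*\|\le\varepsilon$. The products $Ux$ and $U^*x$ are computed with error $\varepsilon\|x\|$ in time $\tilde O(Nk)$. The sorted entries of $\Lambda$ are within $\varepsilon$ of the sorted eigenvalues of $A$.*

**Corollary 2.4.** *Matrices of norm at most one in the following classes can be diagonalized in the sense of Theorem 2.2, or of Theorem 2.3 if they are Hermitian, at the costs shown. In the graph classes, the off-diagonal entries are supported on the edges and the diagonal is arbitrary.*

| Class | $k$ | Pre-processing | One transform |
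|---|---|---|---|
| Bounded genus with an embedding, or a fixed excluded minor | $O(N^{1/2})$ | $\tilde O(N^{(\omega+1)/2})$ | $\tilde O(N^{3/2})$ |
| Bounded-degree fixed-radius or nearest-neighbor graph of given points in $\mathbb R^3$ | $O(N^{2/3})$ | $\tilde O(N^{(2\omega+1)/3})$ | $\tilde O(N^{5/3})$ |
| Bandwidth $q\ge1$ | $O(q)$ | $\tilde O(Nq^{\omega-1})$ | $\tilde O(Nq)$ |
| Toeplitz | $\tilde O(1)$ after an FFT | $\tilde O(N)$ | $\tilde O(N)$ |

A recent preprint bounds the matrix multiplication exponent by $9/4$ (OpenAI, 2026). With that bound, the first two pre-processing exponents approach $13/8$ and $11/6$.

**Corollary 2.5 (field integration).** *Let $W$ be given with a $k$-hierarchy, and let $\beta,T\ge1$. Consider either of the following settings.*

*(a) $W$ is Hermitian with $\|W\|\le1$, and $\phi:\mathbb R\to\mathbb C$ is $\beta$-Lipschitz with $|\phi|\le1$.*

*(b) $\|W^j\|\le\beta$ for $0\le j\le T$, and $\phi(z)=\sum_{j\le T}c_jz^j$ with $\sum_j|c_j|\le1$.*

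*After randomized pre-processing in time $\tilde O(Nk^{\omega-1})$, independent of $\phi$ and $x$, the vector $\phi(W)x$ can be computed with error $\varepsilon\|x\|$. This takes time $\tilde O(Nk)$ plus $N$ evaluations of $\phi$ to $\tilde O(1)$ bits. Here $\tilde O$ also hides powers of $\log\beta$ and $\log T$.*

For example, stochastic matrices satisfy (b) with $\beta=\sqrt N$. So the distribution of any Markov chain on a planar graph after $T$ steps can be found to accuracy $\varepsilon$ in time $N^{1.686}\,\mathrm{polylog}(NT/\varepsilon)$. The chain need not be reversible or rapidly mixing.

For general hierarchies, a better dependence on $k$ would have consequences elsewhere.

**Proposition 2.6.** *Let $\omega_0$ be the matrix multiplication exponent, and assume $\omega_0>2$. Fix $0<\alpha<1$ and $c>0$. Suppose that all eigenvalues of a real symmetric matrix of norm at most one and bandwidth $O(N^\alpha)$ can be found to accuracy $\varepsilon$ in time $\tilde O(N^{1+\alpha(\omega_0-1-c)})$. Then the triangles of an $n$-vertex graph can be counted in time $O(n^{\omega_0-c'})$ for some $c'>0$.*

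This proposition says nothing about optimality on planar graphs.

### 2.2 Towards SeparatorDiagonalization: Hierarchical Shattering

A recursive eigensolver changes to the eigenbases of the two halves of a matrix. Without symmetry, these bases may be exponentially ill conditioned or may not exist. We therefore regularize every subproblem.

Set

$$r=k+5,\qquad p=2r,\qquad \gamma=\frac{\varepsilon}{2(h+1)N^4}.$$

Prune the tree so that its leaves are the highest nodes with $n_t\le p$. Define

$$
M_t=\begin{cases}
A_t+\gamma G_t & \text{at a leaf},\\
(M_{t'}\oplus M_{t''})+E_tF_t^*+\gamma G_tH_t^* & \text{at an internal node}.
\end{cases}\tag{2}
$$

All $G_t,H_t$ are independent Gaussian matrices, of size $n_t\times n_t$ at leaves and $n_t\times r$ at internal nodes. Write $\bar M_t=M_{t'}\oplus M_{t''}$ at an internal node and $\bar M_t=0$ at a leaf.

**Theorem 2.7.** *Assume $\|A\|\le1$. There is $L_0=(N/\varepsilon)^{O(\log N)}$ such that, with probability $1-O(1/N)$, every node $t$ satisfies $\|M_t-A_t\|\le\varepsilon/2$ and the following.*

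*(i) $M_t$ has an eigenvector matrix with unit columns whose inverse has norm at most $L_0$.*

*(ii) The eigenvalues of $M_t$ are simple and at least $1/L_0$ apart.*

*(iii) The spectra of $M_t$ and $\bar M_t$ are at least $1/L_0$ apart.*

The difficulty is the depth of the tree. An argument that raised the condition number to a fixed power greater than one at each level would require $N^{\Omega(1)}$ bits at the root. We instead fix $z\in\mathbb C$ and propagate a negative moment of the *second* smallest singular value of $M_t-z$. This loses only a factor $\mathrm{poly}(N/\varepsilon)$ per level. The bounds on eigenvectors and gaps are derived after the induction is complete.

### 2.3 The Algorithm

The following outline serves as pseudocode. Complete proofs are in Appendix A.

**Step 1: Regularization.** Sample the matrices in (2). Then process the tree from the leaves upward.

**Step 2: Change of basis.** At node $t$, transform $M_t$ to the eigenbases of its children. The result is

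$$C=D+PQ^*,$$

where $D$ is diagonal and $P,Q$ have at most $p$ columns. We call the diagonal entries $d_i$ of $D$ *poles*.

**Step 3: Local eigenproblems.** Divide the relevant part of the complex plane into $\tilde O(n_t/p+1)$ squares, each with few poles nearby. For each square, replace the distant poles by $\tilde O(1)$ matrix-valued poles on a surrounding circle. This gives a dense matrix of order $\tilde O(p)$ with almost the same eigenvalues in that square. Diagonalize it in time $\tilde O(p^\omega)$.

**Step 4: Storing the eigenvectors.** Each eigenvector of $C$ has the form $(\lambda_j-D)^{-1}Py_j$ with $y_j\in\mathbb C^p$, and Step 3 supplies $y_j$. Store these short vectors and their analogues for left eigenvectors. A block FMM applies the resulting eigenvector matrix and its inverse.

Summing over the tree gives **pre-processing time** $\tilde O(Nk^{\omega-1})$ and **inference time** $\tilde O(Nk)$.

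## 3 Conclusion

Balanced separators suffice to diagonalize a bounded-genus mesh in randomized subquadratic time, with polylogarithmic dependence on the backward error. This gives subquadratic pre-processing and inference for the walk kernels in Corollary 2.5, on both undirected and directed meshes.

The results are asymptotic, and we report no experiments. The mesh bounds depend on fast matrix multiplication, while the tridiagonal and Toeplitz bounds do not. It remains open whether the planar exponent $(\omega+1)/2$ can be lowered, and whether the algorithm can be derandomized.

## References

Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., and Zhou, R. More asymmetry yields faster matrix multiplication. *SODA*, 2025.

Alon, N., Seymour, P., and Thomas, R. A separator theorem for graphs with an excluded minor and its applications. *STOC*, 1990.

Banks, J., Kulkarni, A., Mukherjee, S., and Srivastava, N. Gaussian regularization of the pseudospectrum and Davies' conjecture. *Comm. Pure Appl. Math.*, 74, 2021.

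Banks, J., Garza-Vargas, J., Kulkarni, A., and Srivastava, N. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. *Found. Comput. Math.*, 23, 2023.

Choromanski, K., Sehanobish, A., Lin, H., Zhao, Y., et al. Efficient graph field integrators meet point clouds. *ICML*, 2023. arXiv:2302.00942.

Choromanski, K., Sehanobish, A., Basu Roy Chowdhury, S., et al. Fast tree-field integrators: from low displacement rank to topological transformers. *NeurIPS*, 2024.

Choromanski, K., Long, D., Parashar, A., and Saha, D. Near-linear time generalized Sinkhorn algorithms for bounded genus graphs. arXiv:2605.09782, 2026.

Combes, J.-M., Germinet, F., and Klein, A. Generalized eigenvalue-counting estimates for the Anderson model. *J. Stat. Phys.*, 135, 2009.

Cuppen, J. J. M. A divide and conquer method for the symmetric tridiagonal eigenproblem. *Numer. Math.*, 36, 1981.

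Davies, E. B. Approximate diagonalization. *SIAM J. Matrix Anal. Appl.*, 29, 2007.

El-Guide, M., Międlar, A., and Saad, Y. A rational approximation method for solving acoustic nonlinear eigenvalue problems. *Eng. Anal. Bound. Elem.*, 111, 2020.

Gilbert, J. R., Hutchinson, J. P., and Tarjan, R. E. A separator theorem for graphs of bounded genus. *J. Algorithms*, 5, 1984.

Greengard, L. and Rokhlin, V. A fast algorithm for particle simulations. *J. Comput. Phys.*, 73, 1987.

Gu, M. and Eisenstat, S. C. A divide-and-conquer algorithm for the symmetric tridiagonal eigenproblem. *SIAM J. Matrix Anal. Appl.*, 16, 1995.

Martinsson, P. G., Rokhlin, V., and Tygert, M. A fast algorithm for the inversion of general Toeplitz matrices. *Comput. Math. Appl.*, 50, 2005.

Miller, G. L., Teng, S.-H., Thurston, W., and Vavasis, S. A. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 44, 1997.

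Minami, N. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. *Comm. Math. Phys.*, 177, 1996.

Musco, C., Musco, C., and Sidford, A. Stability of the Lanczos method for matrix function approximation. *SODA*, 2018.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

Ou, X. and Xia, J. SuperDC: superfast divide-and-conquer eigenvalue decomposition with improved stability for rank-structured matrices. *SIAM J. Sci. Comput.*, 44, 2022.

Shah, R. and Silwal, S. Smoothed analysis of the condition number under low-rank perturbations. *RANDOM*, 2021.

Shah, R., Srivastava, N., and Zeng, E. Sparse pseudospectral shattering. arXiv preprint, 2024.

Vogel, J., Xia, J., Cauley, S., and Balakrishnan, V. Superfast divide-and-conquer method and perturbation analysis for structured eigenvalue solutions. *SIAM J. Sci. Comput.*, 38, 2016.

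Ye, X., Xia, J., Chan, R. H., Cauley, S., and Balakrishnan, V. A fast contour-integral eigensolver for non-Hermitian matrices. *SIAM J. Matrix Anal. Appl.*, 38, 2017.

# Appendix

## A Theoretical Analysis

### A.1 Warmup Results on Small Singular Values

For a square or tall matrix $X$, let $s_j(X)$ be the minimum of $1$ and the $j$-th smallest singular value. If $X$ has fewer than $j$ columns, set $s_j(X)=1$. For square matrices, the min-max principle gives

$$s_{j+k}(X+Y)\ge s_j(X)\quad\text{if }\operatorname{rank}Y\le k,\qquad
s_3(X'\oplus X'')\ge\min\{s_2(X'),s_2(X'')\}. \tag{3}$$

The following estimates are standard.

**Lemma A.1.** *Let $\Gamma$ be an $a\times m$ Gaussian matrix plus a fixed matrix, and let $u>0$.*

*(a) If $a=m$, then $\Pr[s_1(\Gamma)\le u]\le m^2u^2$.*

*(b) If $a\ge m+3$, then $\Pr[s_1(\Gamma)\le u]\le m^5u^8$.*

*(c) If $a=m$, then $\Pr[s_2(\Gamma)\le u]\le m^{10}u^8$.*

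*In (b) and (c), the negative moments of order at most six are therefore $O(m^{10})$.*

*Proof.* We may assume $u<1$. A shifted Gaussian vector lies within distance $v$ of a fixed subspace of codimension at least $q$ with probability at most $v^{2q}$.

If $s_1(\Gamma)\le u$, consider the largest coordinate of a least singular vector. It shows that some column is within $\sqrt m\,u$ of the span of the others. A union bound with $q=1$ gives (a), and with $q=4$ gives (b).

If $s_2(\Gamma)\le u$, there is an $m\times2$ matrix $Z$ with orthonormal columns and $\|\Gamma Z\|\le u$. By Cauchy–Binet, some pair $J$ of rows has $|\det Z_J|\ge1/m$. Hence $\|Z_J^{-1}\|\le m$ and $\|\Gamma ZZ_J^{-1}\|\le mu$. Both columns of $\Gamma$ indexed by $J$ are thus within $mu$ of the span of the other $m-2$ columns. For fixed $J$ this has probability at most $(mu)^8$. Summing over $J$ gives (c). ∎

The next lemma performs one step of the induction. A bound of this kind for the least singular value appears in Shah & Silwal (2021). We also need the second singular value and the exact powers of $\tau$ and $u$.

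**Lemma A.2.** *Let $r=k+5$, $r+3\le n\le N$ and $0<\gamma\le1$. Let $X\in\mathbb C^{n\times n}$ be fixed, with $s_{k+3}(X)\ge\tau>0$. Put $Y=X+\gamma GH^*$, where $G,H$ are independent $n\times r$ Gaussian matrices. Let $\mathcal E$ be any event on which $\|H\|\le N^2$ and $\|Y\|\le6$. Then*

$$\Pr[\mathcal E,\ s_1(Y)\le u]\le N^{O(1)}\Big(\frac{u}{\gamma\tau}\Big)^2,\qquad
\mathbb E\big[\mathbf 1_{\mathcal E}\,s_2(Y)^{-3}\big]\le \frac{N^{O(1)}}{(\gamma\tau)^3}.$$

*Proof.* Let $\mathcal K$ be spanned by right singular vectors for the $k+2$ smallest singular values of $X$. Put

$$\alpha=s_1(H^*|_{\mathcal K}),\qquad \beta=s_1(H).$$

These are Gaussian matrices of sizes $r\times(k+2)$ and $n\times r$. Lemma A.1(b) and Cauchy–Schwarz give $\mathbb E(\alpha\beta)^{-3}\le N^{O(1)}$.

Write $x\in\ker H^*$ as $x_0+x_1$, with $x_0\in\mathcal K$ and $x_1\perp\mathcal K$. Since $H^*x_0=-H^*x_1$, we have $\alpha\|x_0\|\le\|H\|\|x_1\|$. So when $\|H\|\le N^2$,

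$$\|Yx\|=\|Xx\|\ge\tau\|x_1\|\ge\frac{\tau\alpha}{2N^2}\|x\|. \tag{4}$$

Condition on such an $H$. Almost surely $\alpha,\beta>0$. Choose an orthonormal basis of the domain that starts with a basis of $\ker H^*$, and one of the target that starts with a basis of $X\ker H^*$. Both subspaces have dimension $n-r$, and neither basis depends on $G$. In these bases,

$$Y=\begin{pmatrix}T&B\\0&S+\gamma G'R\end{pmatrix}
=\begin{pmatrix}I&0\\0&\Gamma\end{pmatrix}\begin{pmatrix}T&B\\0&\gamma R\end{pmatrix},
\qquad \Gamma=G'+\gamma^{-1}SR^{-1}.$$

Here $G'$ is an $r\times r$ Gaussian matrix, $T,S,R$ are fixed, and $R$ has the same singular values as $H$.

On $\mathcal E$ we have $\|B\|\le6$, and (4) gives $\|T^{-1}\|\le2N^2/(\tau\alpha)$. The inverse of the last factor therefore has norm at most $16N^2/(\gamma\tau\alpha\beta)$. Consequently,

$$s_j(Y)\ge\frac{\gamma\tau\alpha\beta}{16N^2}\,s_j(\Gamma)\qquad(j=1,2).$$

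Apply Lemma A.1(a) and (c) to $\Gamma$, and then average over $H$. ∎

### A.2 Proof of Theorem 2.7

Let $\mathcal E_t$ be the event that all Gaussian entries in the subtree of $t$ have modulus at most $N$. These events all hold except with exponentially small probability. On $\mathcal E_t$, each level contributes a block-diagonal perturbation of norm at most $\gamma N^4$. Hence $\|M_t-A_t\|\le\varepsilon/2$ and $\|M_t\|\le2$.

**1. Induction at a fixed point.** Fix $z$ with $|z|\le3$, and put

$$\mu_t=\mathbb E\big[\mathbf 1_{\mathcal E_t}\,s_2(M_t-z)^{-3}\big].$$

At a leaf, Lemma A.1 gives $\mu_t\le N^{O(1)}\gamma^{-3}$.

At an internal node, condition on the subtrees of the children and let $X=\bar M_t+E_tF_t^*-z$. By (3),

$$s_{k+3}(X)\ge\tau:=\min\{s_2(M_{t'}-z),\ s_2(M_{t''}-z)\}. \tag{5}$$

Since $\mathcal E_t\subseteq\mathcal E_{t'}\cap\mathcal E_{t''}$, Lemma A.2 yields

$$\mu_t\le N^{O(1)}\gamma^{-3}(\mu_{t'}+\mu_{t''}).$$

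Its first estimate, together with $\tau^{-2}\le\tau^{-3}$, also gives

$$\Pr[\mathcal E_t,\ s_1(M_t-z)\le u]\le N^{O(1)}\gamma^{-2}(\mu_{t'}+\mu_{t''})\,u^2.$$

At leaves, Lemma A.1(a) bounds this probability. Thus there is $K=(N/\varepsilon)^{O(h+1)}$, $K\ge1$, such that for all $t$, $|z|\le3$ and $u>0$,

$$\Pr[\mathcal E_t,\ s_1(M_t-z)\le u]\le Ku^2,\qquad
\Pr[\mathcal E_t,\ s_2(M_t-z)\le u]\le Ku^3. \tag{6}$$

The next two steps follow the method of Banks et al. (2021; 2023).

**2. Eigenvectors.** Let $a_j(u)$ be the area of $\{|z|\le3:s_j(M_t-z)\le u\}$. Integrating (6) gives

$$\mathbb E[\mathbf 1_{\mathcal E_t}a_1(u)]\le9\pi Ku^2,\qquad
\mathbb E[\mathbf 1_{\mathcal E_t}a_2(u)]\le9\pi Ku^3. \tag{7}$$

An eigenspace of dimension at least two would force $a_2(u)\ge\pi u^2$ for all small $u$. By (7), this has probability zero on $\mathcal E_t$.

If the resolvent has a pole of order $\nu$ at $\lambda$, its norm is asymptotic to $c|z-\lambda|^{-\nu}$ for some $c>0$. This pole contributes $(1+o(1))\pi(cu)^{2/\nu}$ to $a_1(u)$ as $u\to0$. By Fatou's lemma and (7), almost surely on $\mathcal E_t$ all poles have $\nu=1$. The eigenvalues are therefore simple, and $c$ is the norm of the spectral projector $\Pi_\lambda$. Fatou's lemma now gives

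$$\mathbb E\Big[\mathbf 1_{\mathcal E_t}\sum_\lambda\|\Pi_\lambda\|^2\Big]\le9K.$$

For an eigenvector matrix $V$ with unit columns, the sum equals $\|V^{-1}\|_F^2$, and $1\le\|V\|\le\sqrt N$. By Markov's inequality, on $\mathcal E_t$ and outside an event of probability $N^{-2}$,

$$\|V\|\|V^{-1}\|\le\kappa_0:=3\sqrt K\,N^2. \tag{8}$$

**3. Gaps.** Suppose (8) holds and two eigenvalues are within $g\le1$ of each other. On the disc of radius $g$ about either one, $s_2(M_t-z)\le2g\kappa_0$. Hence $a_2(2g\kappa_0)\ge\pi g^2$. By (7), this occurs on $\mathcal E_t$ with probability at most $72K\kappa_0^3g$. We choose $g=(72K\kappa_0^3N^2)^{-1}$.

**4. Separation from the children.** Condition on children that satisfy (8) and have gaps at least $g$. Then $\tau\ge g/(2\kappa_0)$ in (5), for every $z$. Apply Lemma A.2 at each of the at most $N$ eigenvalues $z$ of $\bar M_t$, with $u=\gamma g/(\kappa_0N^c)$ and $c$ a large constant. Outside an event of probability $N^{-2}$, all of them satisfy

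$$\operatorname{dist}(z,\operatorname{spec}M_t)\ge s_1(M_t-z)>u.$$

At a leaf, use (6) with $z=0$ instead.

A union bound over the fewer than $2N$ nodes completes the proof. ∎

### A.3 Multiplication by Cauchy-Like Matrices

Matrix products below are computed exactly on fixed-point numbers and then rounded. A product of two $p\times p$ matrices with $b$-bit entries costs $p^\omega(b+\log p)^{O(1)}$. Products with one long dimension are split into such blocks.

The following lemma is the usual multipole expansion, with subdivision stopped at $p$ points.

**Lemma A.3.** *Let $L\ge\max\{n,p,2\}$ and $b\ge\log_2L$. Let $z_1,\dots,z_n,d_1,\dots,d_n$ have modulus at most $3$, with $|z_i-d_j|\ge1/L$ for all $i,j$. Let $P,Q\in\mathbb C^{n\times p}$ have norm at most $L$, and define*

$$Z_{ij}=\frac{(PQ^*)_{ij}}{z_i-d_j}.$$

*In time $(n+p)p^{\omega-1}b^{O(1)}$ one can build a structure of size $(n+p)p\,b^{O(1)}$ that applies $Z$ to unit vectors with error $2^{-b}$. One vector takes time $(n+p)p\,b^{O(1)}$, and $p$ vectors together take time $(n+p)p^{\omega-1}b^{O(1)}$.*

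*Proof.* Consider pairs of equal dyadic squares, the first holding points $z_i$ and the second holding points $d_j$. Start with two copies of $[-4,4]^2$, and discard any pair with an empty member. Declare a pair *far* if the closures of its squares are disjoint. Otherwise declare it *near* if each square holds at most $p$ points. In the remaining case, subdivide both squares and recurse on the sixteen pairs.

The separation assumption bounds the depth by $O(\log L)$. At each level, a square belongs to $O(1)$ pairs, and $O(n/p)$ pairs are subdivided. So $Z$ is partitioned into $O((n/p+1)\log L)$ blocks, whose numbers of rows and columns sum to $O(n\log L)$.

Near blocks have size at most $p\times p$ and are computed and stored explicitly. For a far block, let $c$ be the center of the second square. Then $|d_j-c|\le|z_i-c|/2$, and we truncate

$$\frac1{z_i-d_j}=\sum_{l\ge0}\frac{(d_j-c)^l}{(z_i-c)^{l+1}} \tag{9}$$

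after $O(b)$ terms. Measuring $d_j-c$ and $z_i-c$ in units of the side length keeps all factors bounded by $L^{O(1)}$.

Each term is a product of row-scaled submatrices of $P$ and $Q$. On an $n_1\times n_2$ block, it takes $O((n_1+n_2)p)$ operations for one vector and $O((n_1/p+n_2/p+1)p^\omega)$ for $p$ vectors. Summing over blocks and using $O(b)$-bit arithmetic proves the claim. ∎

### A.4 Diagonalizing a Low-Rank Update

We use the following result for small dense matrices.

**Theorem A.4 (Banks et al., 2023).** *Given $X\in\mathbb C^{m\times m}$ with $\|X\|\le1$, and $0<\delta<1$, a randomized algorithm finds a diagonal $\Lambda$ and an invertible $V$ with*

$$\|X-V\Lambda V^{-1}\|\le\delta,\qquad \|V\|\|V^{-1}\|\le32m^{5/2}/\delta.$$

*It uses $m^\omega\,\mathrm{polylog}(m/\delta)$ bit operations and succeeds with probability $1-O(1/m)$.*

Newton's iteration inverts such a $V$ to $O(\log(m/\delta))$ bits within the same time. Both inequalities can therefore be checked, up to factors polynomial in $m$. Repetition then reduces the failure probability geometrically.

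Let $C=D+PQ^*$ have simple eigenvalues $\lambda_j$, none of them a pole. Let $Z$ be an eigenvector matrix with columns $v_j$, and let $u_j^*$ be the rows of $Z^{-1}$. Put $y_j=Q^*v_j$ and $w_j=P^*u_j$. The eigenvalue equations give

$$v_j=(\lambda_j-D)^{-1}Py_j,\qquad u_j^*=w_j^*Q^*(\lambda_j-D)^{-1}. \tag{10}$$

Thus $Z$, $Z^{-1}$ and $Z^*$ have the form required by Lemma A.3. Moreover,

$$Q^*(z-C)^{-1}P=\sum_j\frac{y_jw_j^*}{z-\lambda_j}. \tag{11}$$

**Lemma A.5.** *There is an absolute constant $c_0$ with the following property. Let $P,Q\in\mathbb C^{n\times p}$ and $L\ge\max\{n,p,100\}$. Assume that:*

- *$\|P\|,\|Q\|\le L$, and $C$ has an eigenvector matrix of condition number at most $L$;*
- *all poles and eigenvalues have modulus at most $2$;*
- *the eigenvalues are at distance at least $1/L$ from each other and from the poles;*
- *no set of diameter less than $1/L$ contains more than $p$ poles, counted with multiplicity.*

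*Suppose $D,P,Q$ are given with error $\delta=2^{-b}\le L^{-c_0}$, where $b\le L$ is an integer. Then all triples $(\lambda_j,y_j,w_j)$ can be computed with error $L^{c_0}\delta$, for some scaling of the eigenvectors with $1/2\le\|y_j\|\le2$. The time is $(n+p)p^{\omega-1}b^{O(1)}$ and the failure probability is at most $\delta$.*

*Proof.* Call a quantity *moderate* if its norm is at most $L^{O(1)}$, and *small* if its norm is at most $L^{O(1)}\delta$. The exponents are absolute. We take $c_0$ large enough that each product of a moderate and a small quantity below has norm less than $1/2$. Geometric decisions use the rounded poles, and the constants leave room for this.

**1. Boxes.** Starting from $[-4,4]^2$, subdivide a square of side $a$ whenever the disc of radius $30a$ about its center contains more than $p$ poles. Call the final squares *boxes*. The last assumption implies that their sides are at least $1/(200L)$. At each level, a pole lies in $O(1)$ of these discs, so $O(n/p)$ squares are subdivided. There are thus $O((n/p+1)\log L)$ boxes.

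**2. Near and far poles.** Build a second quadtree, subdividing a cell while it contains more than $p$ poles. For a cell with center $c'$, side $a'$ and pole indices $J$, compute the moments

$$Q_J^*\big((D_J-c')/a'\big)^lP_J,\qquad 0\le l<b.$$

Here $P_J,Q_J$ consist of the rows indexed by $J$. All moments together cost $(n+p)p^{\omega-1}b^{O(1)}$.

Fix a box with center $c$ and side $a$, and traverse the second quadtree from its root. If a cell satisfies $|c-c'|\ge10(a+a')$, declare its poles *far*. Otherwise, declare its poles *near* if it is a leaf, and recurse if it is not.

A cell that fails the inequality and has $a'\le a$ lies within $21a$ of $c$. It therefore holds at most $p$ poles and is a leaf. At each level with $a'>a$, only $O(1)$ cells fail the inequality. Hence the traversal visits $O(\log L)$ cells and finds $O(p\log L)$ near poles. All far poles are at distance at least $10a$ from $c$.

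Use subscripts $\mathrm n$ and $\mathrm f$ for near and far indices, and define

$$\Phi(z)=Q_{\mathrm f}^*(z-D_{\mathrm f})^{-1}P_{\mathrm f},\qquad
\zeta_l=c+4a\,e^{2\pi\mathrm il/b}\quad(1\le l\le b).$$

By (9), the stored moments give all $\Phi(\zeta_l)$ with small error, in time $p^2b^{O(1)}$.

**3. The local matrix.** As in contour methods for nonlinear eigenproblems (El-Guide et al., 2020), set

$$\hat\Phi(z)=\frac1b\sum_l\frac{\zeta_l-c}{\zeta_l-z}\,\Phi(\zeta_l).$$

For a far pole $d$, partial fractions give

$$\frac1b\sum_l\frac{\zeta_l-c}{(\zeta_l-z)(\zeta_l-d)}
=\frac1{z-d}\left(\frac1{1-\left(\frac{z-c}{4a}\right)^b}-\frac1{1-\left(\frac{d-c}{4a}\right)^b}\right).$$

When $|z-c|\le2a$, the expression in parentheses is $1+O(2^{-b})$. So $\hat\Phi-\Phi$ is small on this disc.

Define $\hat C=\hat D+\hat P\hat Q^*$, where

$$\hat D=D_{\mathrm n}\oplus\bigoplus_l\zeta_lI_p,\qquad
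\hat Q^*=\begin{pmatrix}Q_{\mathrm n}^*&I_p&\cdots&I_p\end{pmatrix},$$

and $\hat P$ stacks $P_{\mathrm n}$ on top of the blocks $-(\zeta_l-c)\Phi(\zeta_l)/b$. The matrix $\hat C$ has order $\Theta(bp)$ and moderate norm, and we know it with small error.

Apply Theorem A.4 after rescaling, with $O(b)$ repetitions. This yields $\tilde C=\tilde V\tilde\Lambda\tilde V^{-1}$ with $\tilde C-\hat C$ small. Let $\tilde P,\tilde Q$ be the computed versions of $\hat P,\hat Q$.

**4. Comparing resolvents.** Put $\rho=L^{-3}$, so that $\rho\le a/50$, and let

$$\Omega=\{z:|z-c|\le2a,\ \operatorname{dist}(z,\operatorname{spec}C)\ge\rho\}.$$

On $\Omega$, the resolvent $R=(z-C)^{-1}$ has norm at most $L/\rho$. Consider the bordered matrix

$$\mathcal B=\begin{pmatrix}z-D&-P\\-Q^*&I\end{pmatrix},\qquad
\mathcal B^{-1}=\begin{pmatrix}R&RP\\Q^*R&I+Q^*RP\end{pmatrix}.$$

It has determinant $\det(z-C)$. Eliminating the far coordinates leaves the Schur complement

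$$\mathcal T(z)=\begin{pmatrix}z-D_{\mathrm n}&-P_{\mathrm n}\\-Q_{\mathrm n}^*&I-\Phi(z)\end{pmatrix}.$$

Its inverse is a principal submatrix of $\mathcal B^{-1}$, and so is moderate on $\Omega$.

Form $\hat{\mathcal B}$ in the same way from $\hat D,\hat P,\hat Q$, and eliminate the coordinates belonging to the $\zeta_l$. The result $\hat{\mathcal T}$ is $\mathcal T$ with $\hat\Phi$ in place of $\Phi$. By a Neumann series, $\hat{\mathcal T}^{-1}-\mathcal T^{-1}$ is small on $\Omega$.

Since $|z-\zeta_l|\ge2a$, block inversion shows that $\hat{\mathcal B}^{-1}$ is moderate on $\Omega$. Hence so is $(z-\hat C)^{-1}$. A second Neumann series shows that $\tilde C$ has no eigenvalue in $\Omega$, and that its resolvent differs from that of $\hat C$ by a small amount. Comparing the lower right blocks of $\mathcal T^{-1}$ and $\hat{\mathcal T}^{-1}$, we conclude that

$$\tilde Q^*(z-\tilde C)^{-1}\tilde P-Q^*(z-C)^{-1}P\quad\text{is small on }\Omega. \tag{12}$$

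Now let $\lambda_j$ satisfy $|\lambda_j-c|\le3a/2$. The circle $|z-\lambda_j|=\rho$ lies in $\Omega$. On it, the straight-line homotopies from $\mathcal T$ to $\hat{\mathcal T}$ and from $z-\hat C$ to $z-\tilde C$ stay invertible. Also,

$$\det\mathcal T=\frac{\det(z-C)}{\det(z-D_{\mathrm f})},\qquad
\det\hat{\mathcal T}=\frac{\det(z-\hat C)}{\prod_l(z-\zeta_l)^p},$$

and neither denominator vanishes for $|z-c|\le2a$. By the argument principle, $\tilde C$ has exactly one eigenvalue $\tilde\lambda$ inside the circle, counted with multiplicity.

**5. Recovering the triples.** Let $\tilde y$ be the column of $\tilde Q^*\tilde V$ belonging to $\tilde\lambda$, and let $\tilde w^*$ be the corresponding row of $\tilde V^{-1}\tilde P$. Integrate (12) around the circle, first with weight $1$ and then with weight $z-\lambda_j$. By (11), both

$$\tilde y\tilde w^*-y_jw_j^*\qquad\text{and}\qquad(\tilde\lambda-\lambda_j)\,\tilde y\tilde w^*$$

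are small. By (10),

$$1=u_j^*v_j=w_j^*Q^*(\lambda_j-D)^{-2}Py_j,$$

so $\|y_j\|\|w_j\|\ge L^{-4}$. It follows that $\tilde\lambda-\lambda_j$ is small.

Rescale the computed pair, keeping its product fixed, so that $\|\tilde y\|=1$. Then $\|\tilde w\|$ and its reciprocal are moderate. Multiplying $\tilde y\tilde w^*-y_jw_j^*$ on the right by $\tilde w/\|\tilde w\|^2$ shows that $\tilde y$ differs from a multiple of $y_j$ by a small vector. Scale $v_j$ by that multiple, and $u_j^*$ by its reciprocal. Then $\tilde y-y_j$ is small. Multiplying on the left by $\tilde y^*$ shows that $\tilde w-w_j$ is small too. Since $\tilde V$ has condition number $2^{O(b)}$, these computations need only $O(b)$ bits.

**6. Merging the boxes.** Each box reports its triples with $|\tilde\lambda-c|\le a$. Such a $\tilde\lambda$ is not in $\Omega$, so it lies within $\rho$ of an eigenvalue covered by Step 5. Conversely, every eigenvalue of $C$ lies within $a/\sqrt2$ of the center of its own box and is reported there.

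Reports of the same eigenvalue differ by a small amount, while reports of different eigenvalues differ by at least $1/(2L)$. We remove duplicates by sorting the reports into a grid of mesh $1/(10L)$ and comparing equal or adjacent cells.

Each box costs $p^\omega b^{O(1)}$. Multiplying by the number of boxes gives the stated time. ∎

### A.5 Proof of Theorem 2.2

The analysis uses the exact Gaussian matrices in (2). The algorithm needs them only to polylogarithmically many bits, which the Box–Muller transform supplies in polylogarithmic time per entry with negligible failure probability. Assume the conclusions of Theorem 2.7, with $L_0\ge\max\{N/\varepsilon,100\}$.

**1. The recursion.** Write $M_t=\bar M_t+\mathsf E_t\mathsf F_t^*$. At an internal node, take

$$\mathsf E_t=(E_t\ \ \gamma G_t),\qquad \mathsf F_t=(F_t\ \ H_t),\qquad \bar V_t=V_{t'}\oplus V_{t''},$$

where $V_{t'},V_{t''}$ are exact eigenvector matrices of the children. At a leaf, take $\mathsf E_t=M_t$ and $\mathsf F_t=\bar V_t=I$. Pad the factors with zeros to $p$ columns. Then

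$$\bar V_t^{-1}M_t\bar V_t=D+PQ^*,\qquad P=\bar V_t^{-1}\mathsf E_t,\qquad Q=\bar V_t^*\mathsf F_t.$$

Apply Lemma A.5 to this matrix. Let $Z_t$ be its exact eigenvector matrix with the scaling provided by that lemma, and set $V_t=\bar V_tZ_t$. We store the approximate data in (10), and build the structures of Lemma A.3 for $Z_t$, $Z_t^{-1}$ and $Z_t^*$.

**2. Bounds independent of the level.** Let $v$ be a column of $V_t$ with eigenvalue $\lambda$. Its short vector is $y=\mathsf F_t^*v$, and

$$v=(\lambda-\bar M_t)^{-1}\mathsf E_ty,\qquad \tfrac12\le\|y\|\le2.$$

By Theorem 2.7(i) and (iii), $\|(\lambda-\bar M_t)^{-1}\|\le\sqrt N L_0^2$. The factors $\mathsf E_t,\mathsf F_t$ have norm $N^{O(1)}$. Hence $\|v\|$ and $1/\|v\|$ are at most $L_0^{O(1)}$, whatever scalings were chosen at lower nodes. Together with Theorem 2.7(i) and (ii), this gives

$$\|V_t\|,\ \|V_t^{-1}\|\le\kappa:=L_0^{c_1},$$

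with the same constant $c_1$ at every node.

A set of diameter less than $1/L_0$ contains at most two poles at an internal node, one from each child. A leaf has at most $p$ poles in total. So the four assumptions of Lemma A.5 hold at every node with a common $L=L_0^{c_2}$. Lemma A.3 applies to the stored data with $L^{O(1)}$ in place of $L$.

**3. Precision.** Let $\tilde V_t$ and $\tilde V_t'$ be the products of the stored Cauchy-like factors that approximate $V_t$ and $V_t^{-1}$. Let $\delta_j\ge2^{-b}$ bound their errors, and those of the eigenvalues, over nodes of height at most $j$. Read the input with error $\delta_{-1}=2^{-b}$.

Each product has at most $h+1$ block-diagonal factors, all of norm $L^{O(1)}$. Using Lemma A.3 with $O(b+h\log L)$ bits, we can therefore apply it, or the adjoint of $\tilde V_t$, with an additional error of at most $2^{-b}$.

At height $j$, we thus obtain $D,P,Q$ with error $L^{O(1)}\delta_{j-1}$. Lemma A.5 multiplies this error by $L^{c_0}$. The denominators in (10) are at least $1/L$, so passing to $Z_t^{\pm1}$ and then to $V_t^{\pm1}$ costs another factor $L^{O(1)}$. We may take

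$$\delta_j=L^{c_3}\delta_{j-1}$$

for a constant $c_3$.

Choose $b$ to be a sufficiently large constant multiple of $(h+1)\log L$. This is $O(\log^2N\log(N/\varepsilon))$, and it is at most $L$ if $c_2$ is large. Every call to Lemma A.5 then has the required input accuracy, and $2\delta_h\le\varepsilon/\kappa^2$. All calls succeed with probability $1-O(1/N)$.

At the root, output the computed eigenvalues $\Lambda$ and let $V=V_{\mathrm{root}}$. Then

$$\|A-V\Lambda V^{-1}\|\le\|A-M_{\mathrm{root}}\|+\kappa^2\delta_h\le\varepsilon.$$

The three products are computed with error at most $2\delta_h\|x\|\le\varepsilon\|x\|/\kappa$.

**4. Time complexity.** Internal nodes have $n_t>p$, and nodes on one level are disjoint. Hence $\sum_t(n_t+p)=O(N\log N)$.

Lemma A.5 is used once per node. The factors stored at a node are applied to batches of $p$ vectors twice for each of its at most $h$ ancestors, to form $P$ and $Q$. Since $p=O(k)$, the total time is $\tilde O(Nk^{\omega-1})$.

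Applying the final transform to one vector uses each node once. The time for this, and the total storage, are $\tilde O(Nk)$. ∎

### A.6 Proof of Theorem 2.3

We use the estimate of Minami (1996), in the general form of Combes et al. (2009). Let $A$ be Hermitian, and let $\xi_1,\dots,\xi_N$ be independent and uniform on a real interval of length $\ell$. For any interval $J$, the probability that $A+\operatorname{diag}(\xi)$ has at least two eigenvalues in $J$ is $O((N|J|/\ell)^2)$.

Take $\xi_i$ uniform on $[0,\varepsilon/4]$, and put $A'=A+\operatorname{diag}(\xi)$. This matrix has the same hierarchy as $A$. Set $g=\varepsilon^2/N^3$ and cover $[-2,2]$ by $O(1/g)$ intervals of length $2g$, spaced $g$ apart. The estimate shows that all gaps of $A'$ are at least $g$, with probability $1-O(1/N)$.

Let $\theta=c\varepsilon/N^3$ for a small constant $c>0$. Apply Theorem 2.2, after rescaling, to obtain $\|A'-V\Lambda V^{-1}\|\le g\theta$.

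By the Bauer–Fike theorem and continuity of eigenvalues, each eigenvalue $\mu_j$ of $A'$ is within $g\theta$ of exactly one entry $\lambda_j$ of $\Lambda$. The corresponding column $v_j$ satisfies $\|(A'-\mu_j)v_j\|\le2g\theta\|v_j\|$. So $v_j/\|v_j\|$ is within $O(\theta)$ of a unit eigenvector $u_j$ of $A'$. With $U=(u_j)$ and $S=\operatorname{diag}(\|v_j\|)$,

$$VS^{-1}=U+O(\sqrt N\theta),\qquad SV^{-1}=U^*+O(\sqrt N\theta). \tag{13}$$

It remains to compute $S$. Draw a Gaussian vector $x$. With probability $1-O(1/N)$, we have $\|x\|\le N$ and $|u_j^*x|\ge1/N$ for all $j$. Then (13) gives

$$\frac{(V^*x)_j}{(V^{-1}x)_j}=\|v_j\|^2\big(1+O(N^{5/2}\theta)\big).$$

The numerical errors in the two products are absorbed in this estimate, because $1/\kappa\le\|v_j\|\le\kappa$. We thus know $S$ with relative error $O(N^{5/2}\theta)$, and (13) lets us apply $U$ and $U^*$ with error $\varepsilon$.

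Finally, $\|A-U(\operatorname{Re}\Lambda)U^*\|\le\varepsilon/4+g\theta\le\varepsilon$. Weyl's inequality gives the claim about eigenvalues. ∎

### A.7 Proofs of the Corollaries and of Proposition 2.6

*Proof of Corollary 2.4.* We apply the construction after Definition 2.1 recursively, using the following balanced separators for $n$-vertex subgraphs.

- An embedded graph of fixed genus has a separator of size $O(\sqrt n)$ that can be found in linear time (Gilbert et al., 1984).
- A graph with a fixed excluded minor has one of size $O(\sqrt n)$ that can be found in time $O(n^{3/2})$ (Alon et al., 1990).
- For balls in $\mathbb R^3$ with bounded overlap, the intersection graph has one of size $O(n^{2/3})$ that can be found in randomized linear time. Both kinds of neighbor graph in the table are subgraphs of such intersection graphs (Miller et al., 1997).
- For bandwidth $q$, the middle $q$ indices form a separator.

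For a Toeplitz matrix $T$, we use the standard Fourier reduction; see Martinsson et al. (2005). Let $J$ be the cyclic shift. The commutator $JT-TJ$ is supported on one row and one column. In the Fourier basis that diagonalizes $J$, the matrix $T$ therefore has off-diagonal entries

$$\frac{(PQ^*)_{ij}}{\zeta^i-\zeta^j},\qquad \zeta=e^{2\pi\mathrm i/N},$$

where $P,Q$ have two columns. These factors and the diagonal entries are obtained by $O(1)$ FFTs.

Bisect the roots of unity recursively into arcs. For two sibling arcs, split one into $O(\log N)$ pieces, each of diameter at most half its distance from the other arc. Expansion (9) with $O(\log(N/\varepsilon))$ terms applies to each piece. We obtain a matrix within $\varepsilon/2$ of the transformed $T$ that has a hierarchy with $k=O(\log N\log(N/\varepsilon))$. If $T$ is Hermitian, we choose the two off-diagonal blocks to be adjoint. Apply the relevant theorem and compose the result with the FFT. ∎

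*Proof of Corollary 2.5.* (a) For Hermitian $X,Y$, compare the entries of $\phi(X)-\phi(Y)$ and $X-Y$, using an eigenbasis of $X$ on the left and one of $Y$ on the right. This gives $\|\phi(X)-\phi(Y)\|_F\le\beta\|X-Y\|_F$. Apply Theorem 2.3 with accuracy $\varepsilon/(10\beta\sqrt N)$ and evaluate $U\phi(\Lambda)U^*x$.

(b) Apply Theorem 2.2 to $W/\beta$ and scale back. We obtain $M=V\Lambda V^{-1}$ with $\|M-W\|\le\eta:=\varepsilon/(20\beta^2T)$. Expanding $M^j$ by the number of factors $M-W$ gives, for $j\le T$,

$$\|M^j-W^j\|\le\sum_{l\ge1}\binom jl\beta^{l+1}\eta^l\le2\beta^2T\eta=\varepsilon/10.$$

Thus $\|\phi(M)-\phi(W)\|\le\varepsilon/10$ and $|\phi(\lambda_j)|\le\|\phi(M)\|\le2\beta$. Compute each $\phi(\lambda_j)$ with error $\varepsilon/(10\kappa^2)$ and evaluate $V\phi(\Lambda)V^{-1}x$. The guarantees of Theorem 2.2 for the two products keep the total error below $\varepsilon\|x\|$. ∎

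*Proof of Proposition 2.6.* Let $B$ be the adjacency matrix of the graph, so that the number of triangles is $\operatorname{tr}(B^3)/6$. Run a recursive bilinear multiplication algorithm over $\mathbb Q$, of exponent at most $\omega$, down to blocks of order $m$. In time $\tilde O(Rm^2)$, this gives

$$\operatorname{tr}(B^3)=\sum_{i=1}^{R}\operatorname{tr}(X_iY_iZ_i),\qquad R=\Theta((n/m)^\omega),$$

after padding with zero terms if necessary. All entries have size $n^{O(1)}$. Form the direct sum of the symmetric matrices

$$\begin{pmatrix}0&X_i&Z_i^{\mathsf T}\\X_i^{\mathsf T}&0&Y_i\\Z_i&Y_i^{\mathsf T}&0\end{pmatrix}.$$

It has order $N=3mR$ and bandwidth at most $3m$. The sum of the cubes of its eigenvalues is $6\operatorname{tr}(B^3)$. After rescaling, inverse-polynomial accuracy therefore determines the number of triangles.

Choose $m$ so that $m=\Theta(N^\alpha)$. Then $m\ge n^{\beta_0}$ for a constant $\beta_0>0$ that depends only on $\alpha$. The total time is

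$$\tilde O\big(R\,(m^2+m^{\omega_0-c})\big)\le\tilde O\big(n^{\omega-\beta_0\min\{c,\ \omega_0-2\}}\big).$$

Taking $\omega$ close enough to $\omega_0$ proves the claim. ∎
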